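\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{thmtools,thm-restate}
\usepackage{booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\Mo}{M^{\circ}}
\newcommand{\Net}{\mathcal{N}_{\sigma,\tau}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{Geometry-Preserving Neural Architectures with One Neuron\\ or No Activation}
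\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elamvazhuthi et al.\ (2026) proved that projected neural ODEs approximate every measurable self-map of a compact connected smooth manifold of dimension at least two in $L^2$. Their result assumes a class of vector fields that is $C^1$ dense, and it leaves finite-depth networks open. We prove universal approximation for finite-depth projected networks with a single neuron per layer, in $L^p$ of any finite Borel measure. With any continuous non-polynomial activation, this holds on every compact connected set of positive reach other than an arc or a circle. On smooth manifolds with boundary, any continuous non-affine activation suffices. On smooth manifolds without boundary no activation is needed: affine maps alternated with the projection are universal, for every embedding, and they approximate every diffeomorphism isotopic to the identity in the $C^\infty$ topology. On spheres, adding a bias and normalizing is already enough. Matching obstructions show that, for networks with small residual steps, the activations that work on all closed manifolds are exactly the nonconstant ones, and those that work on all manifolds with boundary are exactly the non-affine ones.
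\end{abstract}

\section{Introduction}

Rotations, unit vectors, probability vectors and covariance matrices of fixed trace all range over proper subsets $M$ of a Euclidean space. A residual network can be kept on such a set by projecting onto $M$ after every layer. \citet{source} call this a projected \emph{Intermediate-Augmented Architecture} (IAA). They prove that its continuous-time limit is universal when $M$ is a smooth manifold and the vector fields are drawn from a class that is already dense in $C^1$. In that argument the vector fields supply all the expressive power. But the projection is a nonlinear map too, and a deep network applies it many times. We therefore ask: \textit{how little can the layers contain if the projected network is to remain universal?}

\textbf{Problem formulation.}
Let $M\subset\R^D$ be compact and connected, with reach at least $\alpha\in(0,\infty)$. Thus every point $z$ with $\operatorname{dist}(z,M)<\alpha$ has a unique nearest point $P_M(z)\in M$. Given a continuous $\sigma:\R\to\R$ and a step bound $\tau\in(0,\alpha)$, a \emph{layer} is a map
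\begin{equation}\label{eq:layer}
x\longmapsto P_M\bigl(x+w\,\sigma(\ip{a}{x}+b)\bigr),
\qquad \sup_{x\in M}\|w\,\sigma(\ip{a}{x}+b)\|\le\tau,
\end{equation}
with $w,a\in\R^D$ and $b\in\R$. A \emph{network} is a finite composition of layers, and $\Net$ is the set of networks. These are projected IAAs whose vector field is one neuron, with the time step absorbed into $w$. They have no extra coordinates and no readout map, and all their projections are single-valued.

A class of maps $M\to M$ is \emph{universal} if, for every finite Borel measure $\mu$ on $M$, every Borel map $\Psi:M\to M$, every $p\in[1,\infty)$ and every $\varepsilon>0$, it contains a map $\Phi$ with
\[
d_{L^p_\mu}(\Phi,\Psi):=\Bigl(\int_M d_M(\Phi(x),\Psi(x))^p\,d\mu(x)\Bigr)^{1/p}<\varepsilon .
\]
Here $d_M$ is the intrinsic distance. We say that \emph{$\sigma$ is universal on $M$} if $\Net$ is universal for every $\tau\in(0,\alpha)$.

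\paragraph{Contributions.} We prove three groups of results.

\noindent\textbf{(1) One neuron on prox-regular sets.}
Projected flows are universal on $M$ if and only if $M$ is neither an arc nor a circle (Theorem~\ref{thm:flows}). On all these sets, every continuous non-polynomial activation is universal (Theorem~\ref{thm:main}). This settles the finite-depth question left open by \citet{source}, and removes their hypotheses on smoothness, on the measure and on $C^1$ density.

\noindent\textbf{(2) No activation on curved manifolds.}
The identity $\sigma(t)=t$ is universal on every closed connected smooth submanifold of dimension at least two, and on those with boundary that are curved near the boundary (Theorem~\ref{thm:poly}). In the closed case, these networks approximate every diffeomorphism isotopic to the identity together with all its derivatives. On spheres even a constant activation is universal (Corollary~\ref{cor:sphere}).

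\noindent\textbf{(3) Classification of activations.}
On a flat spherical shell, affine layers with small steps approximate no continuous surjection that is not orthogonal (Proposition~\ref{prop:shell}). Together with (1) and (2), this leads to an exact list of the activations that are universal on all manifolds, with or without boundary (Corollary~\ref{cor:class}).

\paragraph{Related work and comparison.}
The closest result is Theorem~2.3 of \citet{source} and its corollary, which carry the $L^p$ approximation theorem of \citet{brenier} over to manifolds. On closed manifolds, \citet{ezop} approximate diffeomorphisms uniformly by neural ODEs with one neuron for each member of a bracket-generating family. They require shallow networks with the given activation to be dense, which excludes polynomials. In Euclidean space, universality is known for one-neuron ReLU residual networks \citep{lin}, and depth is known to compensate for a polynomial nonlinearity \citep{kidger,cheng}. \citet{cai} characterize the fixed nonlinear fields on $\R^d$ that become universal when affine controls are added, and apply this to a field associated with layer normalization. Their states are not confined to a submanifold. That normalization can replace an activation was shown by \citet{ni24} for the classification of finite samples, and by \citet{ni25} for approximation with many normalized blocks in parallel.

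A second body of work looks for vector fields whose flows generate a dense subgroup of the identity component $\operatorname{Diff}_0(M)$. Explicit finite families are known on tori and $S^2$ \citep{agrachev}, and two fields suffice on spheres and on compact homogeneous spaces \citep{deturck,jiang}. On an arbitrary closed manifold, \citet{kazandjian} and \citet{abdelgalil} obtain density from gradient fields, an infinite-dimensional family. Our argument shows that the tangential parts of the affine fields, a space of dimension at most $D(D+1)$, suffice on every closed connected submanifold of dimension at least two. No symmetry or genericity is required. Table~\ref{tab:lit} compares the results on constrained networks.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and $d$ for the dimension of $M$ when $M$ is a manifold. Smooth means $C^\infty$, and a closed manifold is a compact one without boundary. Other symbols are listed in Appendix~\ref{app:notation}.

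\begin{table}[ht]
\centering\small
\caption{Approximation results for architectures whose hidden states stay in a compact connected set $M$.}
\label{tab:lit}
\begin{tabularx}{\textwidth}{YYYY}
\toprule
\textbf{Result}&\textbf{Constraint}&\textbf{Model}&\textbf{Approximation}\\
\midrule
\citet{ezop}&Closed manifold&ODE of limited width, e.g.\ sigmoid or ReLU&$\operatorname{Diff}_0(M)$, uniformly\\
\citet{source}&Manifold with boundary, $d\ge2$&ODE, $C^1$-dense class of fields&Measurable maps, $L^2$ of volume\\
\midrule
Theorem~\ref{thm:main}&Positive reach, not an arc or circle&Finite depth, one neuron, $\sigma$ non-polynomial&Borel maps, $L^p_\mu$ for all $\mu$\\
Corollary~\ref{cor:class}&Manifold with boundary, $d\ge2$&Finite depth, one neuron, $\sigma$ non-affine&Borel maps, $L^p_\mu$ for all $\mu$\\
Theorem~\ref{thm:poly}&Closed manifold, $d\ge2$&Finite depth, no activation&Borel maps in $L^p_\mu$; $\operatorname{Diff}_0(M)$ in $C^\infty$\\
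\bottomrule
\end{tabularx}
\end{table}

\section{One-Neuron Architectures on Prox-Regular Sets}\label{sec:one}

We begin with the continuous-time model, and show that networks can follow it on any set of positive reach.

\textbf{Projected dynamics.}
Let $T_M(x)$ and $N_M(x)$ be the tangent cone and the proximal normal cone at $x\in M$. We use the following facts from \citet[Theorem~4.8]{federer}. The two cones are closed, convex and polar to each other. The map $P_M$ is continuous on $\{\operatorname{dist}(\cdot,M)<\alpha\}$, where $z-P_M(z)\in N_M(P_M(z))$, and it is $2$-Lipschitz on $\{\operatorname{dist}(\cdot,M)\le\alpha/2\}$. Finally,
\begin{equation}\label{eq:reach}
\ip{\xi}{y-x}\le\frac{\|\xi\|}{2\alpha}\|y-x\|^2
\qquad\text{for } x,y\in M,\ \xi\in N_M(x).
\end{equation}
Projecting the segment between two points $x,y\in M$ with $\|x-y\|\le\alpha$ gives a path in $M$ of length at most $2\|x-y\|$. Hence $M$ is locally path-connected, and $d_M$ is bounded and equivalent to the Euclidean distance. In particular, universality is the same as density for convergence in measure, for every $\mu$.

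Call $F:[0,T]\times M\to\R^D$ \emph{admissible} if it is continuous and Lipschitz in $x$, uniformly in $t$. For such a field, the equation
\begin{equation}\label{eq:ode}
\dot x(t)=P_{T_M(x(t))}F(t,x(t))\quad\text{for a.e.\ }t
\end{equation}
has a unique Lipschitz solution from every initial point in $M$ \citep{edmond}. Its endpoint map is $\Phi_F:x(0)\mapsto x(T)$.

\begin{restatable}{proposition}{Discrete}\label{prop:discrete}
Let $M$ be a compact set of reach at least $\alpha$, let $\sigma$ be continuous and not a polynomial, and let $\tau\in(0,\alpha)$. For every admissible $F$, the map $\Phi_F$ is a uniform limit on $M$ of networks in $\Net$.
\end{restatable}

We approximate $F$ by a sum of neurons and apply them one at a time, projecting after each. This is a split version of the catching-up scheme of \citet{moreau}. The individual neurons may be much larger than their sum, and need not be Lipschitz, so the error must be estimated without reference to them. Appendix~\ref{app:discrete} does this.

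The next theorem identifies the sets on which projected flows are universal.

\begin{restatable}{theorem}{Flows}\label{thm:flows}
Let $M\subset\R^D$ be a compact connected set of positive reach, and let $T>0$. The endpoint maps of smooth fields $F:[0,T]\times\R^D\to\R^D$ form a universal class if and only if $M$ is homeomorphic neither to $[0,1]$ nor to $S^1$.

If $M$ is a smooth manifold of dimension $d\ge2$ and $\mu(\partial M)=0$, the fields used for $\mu$ can be chosen to vanish near $\partial M$.
\end{restatable}

\paragraph{Proof sketch.}
We keep the plan of \citet{source}, which has precedents in \citet{ruiz}: contract most of the mass to finitely many clusters, then steer the clusters. Their triangulations and tubular neighborhoods are not available here. We contract on Euclidean balls supplied by the Vitali--Besicovitch theorem, and \eqref{eq:reach} shows that the constraint does not stop the contraction. Steering needs more care, because one cluster may disconnect $M$ and block the others. We reorder the clusters inside a Y-shaped subset of $M$, as one does for configuration spaces of graphs \citep{abrams}. Arcs and circles are the only nontrivial sets in our class with no such subset. See Appendix~\ref{app:flows}.

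\medskip
Proposition~\ref{prop:discrete} and Theorem~\ref{thm:flows} together prove our first main result.

\begin{theorem}\label{thm:main}
Let $M\subset\R^D$ be a compact connected set of positive reach that is homeomorphic neither to $[0,1]$ nor to $S^1$. Then every continuous non-polynomial $\sigma$ is universal on $M$.
\end{theorem}

The theorem covers every compact convex set of dimension at least two, including simplices and the positive semidefinite matrices of trace one. It also covers sets with cut points, such as $\{|x_1|\le1,\ |x_2|\le x_1^2\}$. The measure may have atoms or be concentrated on the singular part of $M$.

\section{Architectures without Activation}\label{sec:none}

When $\sigma$ is a polynomial, the neurons span a finite-dimensional space, and no amount of width will approximate a general vector field. Any universality must then come from composition.

In this section $M\subset\R^D$ is a compact connected smooth submanifold, possibly with boundary. Such a set has positive reach. We write $\Mo=M\setminus\partial M$, and $\Pi_x$ for the orthogonal projection onto $T_xM$. A point of $\Mo$ is \emph{curved} if the second fundamental form does not vanish there.

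\begin{assumption}\label{ass:curved}
The curved points are dense in some neighborhood of $\partial M$ in $M$.
\end{assumption}

The assumption is vacuous when $\partial M=\varnothing$. It also holds when $\Mo$ is real-analytic and is not contained in an affine $d$-plane, as for a sphere with a cap removed. Our second main result is the following.

\begin{restatable}{theorem}{Poly}\label{thm:poly}
Let $M\subset\R^D$ be a compact connected smooth submanifold of dimension $d\ge2$, and let $\sigma$ be a polynomial. Suppose either that $\deg\sigma\ge2$, or that $\deg\sigma=1$ and Assumption~\ref{ass:curved} holds. Then for every $\tau\in(0,\alpha)$:
\begin{enumerate}
\item[(a)] The endpoint map of every smooth time-dependent tangent field that vanishes near $\partial M$ is a limit of networks in $\Net$, with all derivatives, uniformly on compact subsets of $\Mo$. In particular, if $M$ is closed, every diffeomorphism isotopic to the identity is a $C^\infty$ limit of networks.
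\item[(b)] The class $\Net$ is universal.
\end{enumerate}
\end{restatable}

\paragraph{Proof sketch.}
The fields whose flows can be approximated form a closed Lie algebra $\g$. Fix a field $X$, such as $X=\Pi v$, all of whose affine multiples lie in $\g$. The functions $h$ with $hX\in\g$ obey the bracket rule of vector fields on a line. By an identity from the theory of that Lie algebra \citep{razmyslov}, they can also be \emph{multiplied} by a Wronskian of two affine functions. Curvature, or a quadratic term in $\sigma$, lets us make this Wronskian nonconstant along $X$, and then multiplication yields cutoff functions. So $\g$ contains all fields supported near a suitable point, and conjugation carries this property to every other point. The pattern of finding a module inside a Lie algebra and moving it by a transitive group is borrowed from Anders\'en--Lempert theory \citep{kaliman}. The conjugation step is needed: on a flat piece of $M$, all brackets of affine fields are affine. The details are in Appendix~\ref{app:poly}.

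\medskip
Affine layers do need some hypothesis near the boundary.

\begin{restatable}{proposition}{Shell}\label{prop:shell}
Let $M=\{x\in\R^d:1\le\|x\|\le2\}$ with $d\ge2$. There is $\tau_0>0$ with the following property. Suppose that a continuous surjection $\Psi:M\to M$ is a limit in Lebesgue measure of finite compositions of maps $P_M\circ g$, where each $g$ is affine and $\sup_M\|g-\id\|\le\tau_0$. Then $\Psi$ is the restriction of an orthogonal map.
\end{restatable}

The proof, in Appendix~\ref{app:shell}, shows that an affine motion far from an orthogonal map empties a region of $M$ that later layers cannot refill. We can now list the universal activations.

\begin{corollary}\label{cor:class}
Let $\sigma:\R\to\R$ be continuous, and consider compact connected smooth submanifolds of dimension at least two.
\begin{enumerate}
\item[(i)] $\sigma$ is universal on all those without boundary if and only if it is not constant.
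\item[(ii)] $\sigma$ is universal on all of them, boundary allowed, if and only if it is not affine.
\end{enumerate}
\end{corollary}

Sufficiency follows from Theorems~\ref{thm:main} and~\ref{thm:poly}. For necessity in (ii), apply Proposition~\ref{prop:shell} to $\Psi(x)=(3-\|x\|)x/\|x\|$. For necessity in (i), take $M=S^1\times S^1\subset\R^4$. If $\sigma$ is constant, every network acts on the two factors separately, so networks cannot approximate the map that exchanges them. Constant activations do succeed on some manifolds.

\begin{restatable}{corollary}{Sphere}\label{cor:sphere}
Let $M$ be the unit sphere $S^d\subset\R^{d+1}$ with $d\ge2$, and let $0<\tau<1$. Conclusions (a) and (b) of Theorem~\ref{thm:poly} hold for finite compositions of the maps
\[
\Lambda_w(x)=\frac{x+w}{\|x+w\|},\qquad \|w\|\le\tau .
\]
\end{restatable}

This is an effect of discrete time: the flows of the corresponding fields $\Pi w$ generate only the finite-dimensional M\"obius group. The proof is in Appendix~\ref{app:sphere}.

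\section{Conclusion}

Projected networks of finite depth are universal with one neuron per layer, on constraint sets that need not be manifolds. On closed manifolds of dimension at least two, the projection supplies all the nonlinearity that is required. The results are qualitative, and we give no bound on the depth. We also leave open the case of polynomial activations on nonsmooth sets, and the exact class of manifolds with boundary on which affine layers are universal.

\subsubsection*{Broader Impact Statement}
The paper concerns only the expressive power of known architectures. It involves no data or trained models.

\appendix

\section{Notation}\label{app:notation}

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{lY}
\hline
\textbf{Symbol}&\textbf{Description}\\
\hline
$N_M(x)$&The vectors $\xi$ such that, for some $C$, $\ip{\xi}{y-x}\le C\|y-x\|^2$ for all $y\in M$.\\
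$\Pi F$&The tangent field $x\mapsto\Pi_xF(x)$ on $\Mo$.\\
$Xf$&The derivative of the function $f$ along the field $X$.\\
$e^{tX}$&The time-$t$ flow of $X$, on its maximal open domain.\\
$O'\Subset O$&$O'$ is open and its closure is a compact subset of $O$.\\
$C^\infty_{\rm loc}$&Uniform convergence of all derivatives on compact sets.\\
\hline
\end{tabularx}
\end{center}

\section{Computation for the Wronskian Identity}\label{app:wronskian}

Let $X$ be a smooth vector field. Write $h'=Xh$ and $\{h,k\}=hk'-h'k$, so that $[hX,kX]=\{h,k\}X$ and $\{1,h\}=h'$. Given smooth functions $f,g$, put $W=f'g''-f''g'$. We claim that, for every smooth $h$,
\begin{equation}\label{eq:wronskian}
\{1,\{\{f,g\},h\}\}-\{f,\{g',h\}\}+\{g,\{f',h\}\}=-2Wh .
\end{equation}
This is a case of the known fact that an alternating product of three adjoint operators acts on vector fields on a line as multiplication by a Wronskian; see \citet{razmyslov}. To check it, set $m=\{f,g\}$. The three terms are
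\begin{align*}
\{1,\{m,h\}\}&=mh''-m''h,\qquad\text{where } m''=W+fg'''-gf''',\\
\{f,\{g',h\}\}&=fg'h''-f'g'h'+(f'g''-fg''')h,\\
\{g,\{f',h\}\}&=gf'h''-f'g'h'+(g'f''-gf''')h .
\end{align*}
In the alternating sum, the terms in $h''$ and $h'$ and those with third derivatives cancel, leaving $-2Wh$. The Leibniz rule gives a second identity,
\begin{equation}\label{eq:leibniz}
\{h,Wk\}-W\{h,k\}=W'hk .
\end{equation}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:discrete}}\label{app:discrete}

Say that a Lipschitz curve $y:[0,T]\to M$ is \emph{driven by} a bounded measurable function $u$ if $\xi(t):=u(t)-\dot y(t)\in N_M(y(t))$ for a.e.\ $t$. Applying \eqref{eq:reach} to the points $y(t\pm s)$ and letting $s\to0$ gives $\xi\perp\dot y$ almost everywhere. Hence
\begin{equation}\label{eq:reaction}
\|\xi(t)\|\le\|u(t)\|\quad\text{for a.e.\ }t.
\end{equation}
Since $\dot y\in T_M(y)$ and the two cones are polar, $y$ is driven by $u$ exactly when $\dot y=P_{T_M(y)}u$ almost everywhere. The following variant of Proposition~2.2 of \citet{source} requires regularity of only one of the two inputs.

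\begin{lemma}\label{lem:stab}
Let $F$ be admissible, with Lipschitz constant $\mathscr L$ and $\|F\|\le U$. Let $x$ solve \eqref{eq:ode}, and let $y$ be driven by $u$ with $\|u\|\le U$. Then
\[
\|x(T)-y(T)\|\le e^{(\mathscr L+U/\alpha)T}\Bigl(\|x(0)-y(0)\|+\int_0^T\|u(t)-F(t,y(t))\|\,dt\Bigr).
\]
In particular, $\Phi_F$ is Lipschitz.
\end{lemma}

\begin{proof}
Let $e=x-y$, and let $\xi_x,\xi_y$ be the two normal terms. By \eqref{eq:reach} and \eqref{eq:reaction}, almost everywhere,
\[
\ip{e}{\dot e}=\ip{e}{F(t,x)-u}+\ip{\xi_x}{y-x}+\ip{\xi_y}{x-y}
\le\Bigl(\mathscr L+\frac U\alpha\Bigr)\|e\|^2+\|e\|\,\|F(t,y)-u\| .
\]
The function $\|e\|$ is Lipschitz, and its derivative vanishes almost everywhere on $\{e=0\}$. Divide by $\|e\|$ elsewhere and apply Gr\"onwall's inequality.
\end{proof}

\Discrete*

\begin{proof}
Fix $\delta\in(0,1)$. For continuous non-polynomial $\sigma$, the functions $\sigma(\ip{a}{\cdot}+b)$ span a dense subspace of $C(M)$ \citep{leshno}. Using a partition of unity in $t$, we obtain
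\[
f=\sum_{j=1}^m f_j,\qquad f_j(t,x)=w_j(t)\,\sigma(\ip{a_j}{x}+b_j),\qquad \|f-F\|_\infty\le\delta,
\]
with each $w_j$ continuous. Let $G=\sum_j\|f_j\|_\infty$. For $h=T/n$ and $t_k=kh$, define
\[
y_{k,0}=y_k,\qquad y_{k,j}=P_M\bigl(y_{k,j-1}+hf_j(t_k,y_{k,j-1})\bigr),\qquad y_{k+1}=y_{k,m}.
\]
When $hG\le\tau$, the map $\Phi_n:y_0\mapsto y_n$ belongs to $\Net$.

The vector $\xi_{k,j}=y_{k,j-1}+hf_j(t_k,y_{k,j-1})-y_{k,j}$ lies in $N_M(y_{k,j})$ and has norm at most $h\|f_j\|_\infty$. Thus $\|y_{k,j}-y_k\|\le2Gh$. By uniform continuity of the $f_j$,
\[
\sum_{j}\xi_{k,j}=hf(t_k,y_k)-(y_{k+1}-y_k)+o(h).
\]
Apply \eqref{eq:reach} to each $\xi_{k,j}$ and sum over $j$. For every $q\in M$ we get
\begin{equation}\label{eq:discreteVI}
\Bigl\langle f(t_k,y_k)-\frac{y_{k+1}-y_k}{h},\,q-y_k\Bigr\rangle\le\frac{G}{2\alpha}\|q-y_k\|^2+o(1),
\end{equation}
where $o(1)\to0$ as $n\to\infty$, uniformly in $k$, $q$ and $y_0$.

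For each $n$, choose an initial point that maximizes $\|\Phi_n-\Phi_F\|$, and let $y^n$ be the piecewise linear curve with $y^n(t_k)=y_k$. These curves are $2G$-Lipschitz. Pass to a subsequence that realizes $\limsup_n\|\Phi_n-\Phi_F\|_\infty$ and along which $y^n\to y$ uniformly and $\dot y^n\to\dot y$ weakly in $L^2$. The limit $y$ is a Lipschitz curve in $M$. Integrating \eqref{eq:discreteVI} over an interval $I\subset[0,T]$ and passing to the limit gives
\[
\int_I\ip{f(t,y)-\dot y}{q-y}\,dt\le\frac G{2\alpha}\int_I\|q-y\|^2\,dt .
\]
So for a.e.\ $t$ the integrands satisfy the same inequality for all $q$ in a countable dense subset of $M$, and hence for all $q\in M$. This says that $f(t,y)-\dot y\in N_M(y)$. Therefore $y$ is driven by $f(t,y(t))$, a statement in which $G$ no longer appears. Lemma~\ref{lem:stab}, with $U=\|F\|_\infty+1$, and the continuity of $\Phi_F$ give
\[
\limsup_{n\to\infty}\|\Phi_n-\Phi_F\|_\infty=\|y(T)-\Phi_F(y(0))\|\le\delta\,T e^{(\mathscr L+U/\alpha)T}.
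\]
Since $\delta$ was arbitrary, the proposition follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flows}}\label{app:flows}

A \emph{simple triod} is a union of three arcs, its legs, that share one endpoint and are otherwise disjoint. A compact, connected, locally connected metric space that contains no simple triod is a point, an arc or a simple closed curve \citep[8.40]{nadler}. The first lemma uses a triod to move labeled points without collisions.

\begin{lemma}\label{lem:conf}
Let $E$ be a connected, relatively open subset of $M$ that contains a simple triod. Let $(z_1,\dots,z_n)$ and $(y_1,\dots,y_n)$ be two tuples in $E$, each with distinct entries. Then there are Lipschitz paths $\gamma_i:[0,1]\to E$ from $z_i$ to $y_i$ such that $\gamma_i(t)\ne\gamma_j(t)$ for all $t$ and all $i\ne j$.
\end{lemma}

\begin{proof}
The set $E$ is locally path-connected and connected, so it is arcwise connected. First ignore the labels. Let $S\ne S'$ be $n$-point subsets of $E$, and choose an arc in $E$ from some $a\in S\setminus S'$ to some $b\in S'\setminus S$. Let $a=s_1,\dots,s_k$ be the points of $S$ on this arc, in order. Slide $s_k$ to $b$, then $s_{k-1}$ to the place vacated by $s_k$, and so on. No collision occurs, and $S$ becomes $(S\setminus\{a\})\cup\{b\}$. After at most $n$ such rounds, $S$ becomes $S'$.

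We can therefore move both tuples onto one $n$-point subset of the first leg of the triod, away from its center. It remains to realize every permutation of this subset, and adjacent transpositions suffice. Number the points starting from the center. Move the points $1,\dots,i$ into the second leg, and the point $i+1$ into the third. Then bring them back in the order $i,\,i+1,\,i-1,\dots,1$. This exchanges $i$ and $i+1$ and restores the others.

We now have continuous paths without collisions. Replace each by the projection under $P_M$ of a fine inscribed polygon. The new paths are Lipschitz and uniformly close to the old ones, so they stay in $E$ and do not collide.
\end{proof}

The second lemma turns these paths into a smooth field.

\begin{lemma}\label{lem:steer}
In the setting of Lemma~\ref{lem:conf}, for every $\delta>0$ there is a smooth field $Y$ on $[0,1]\times\R^D$, vanishing near $M\setminus E$, such that $\|\Phi_Y(z_i)-y_i\|<\delta$ for all $i$.
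\end{lemma}

\begin{proof}
Choose $r>0$ so that, at all times, the points $\gamma_i(t)$ are at distance at least $4r$ from each other and from $M\setminus E$. Let $\chi$ be a smooth cutoff that equals $1$ on $B(0,r)$ and is supported in $B(0,2r)$. Choose smooth curves $c_i$ with $\|c_i-\gamma_i\|_\infty<r$. Given $\kappa>0$, choose smooth $u_i$ with $\|u_i\|_\infty\le\|\dot\gamma_i\|_\infty$ and $\|u_i-\dot\gamma_i\|_{L^1}<\kappa$. Put
\[
Y(t,x)=\sum_{i}\chi(x-c_i(t))\,u_i(t).
\]
Then $Y$ vanishes near $M\setminus E$, and $Y(t,\gamma_i(t))=u_i(t)$. The supremum of $Y$ and its Lipschitz constant in $x$ are bounded independently of $\kappa$. Since $\gamma_i$ is driven by $\dot\gamma_i$, Lemma~\ref{lem:stab} gives $\|\Phi_Y(z_i)-y_i\|\le C\kappa$ with $C$ independent of $\kappa$.
\end{proof}

\Flows*

\begin{proof}
Suppose first that $M$ is an arc or a circle. Let $\mu$ consist of three atoms, and let $\Psi$ exchange two of them and fix the third. If $\Phi_F$ is close enough to $\Psi$, it sends the atoms to three distinct points. By forward uniqueness the three trajectories never meet, so their linear or cyclic order is preserved. But $\Psi$ changes that order, and so does every nearby map. Hence the endpoint maps are not universal.

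Now suppose that $M$ is neither an arc nor a circle. The case of a point is trivial, so we may assume that $M$ contains a simple triod. Take $E=M$ for the first assertion and $E=M\setminus\partial M$ for the second. In both cases $E$ satisfies the hypotheses of Lemma~\ref{lem:conf}, is dense in $M$, has no isolated points, and has full measure. Fix $\delta,\eta>0$.

\emph{Reduction to balls.} Partition $M$ into finitely many Borel sets of diameter less than $\delta$, and take their preimages under $\Psi$. By inner regularity there are disjoint compact sets $K_1,\dots,K_m\subset E$ and points $c_1,\dots,c_m\in M$ such that
\begin{equation}\label{eq:simple}
\|\Psi-c_j\|<\delta\ \text{ on }K_j,\qquad \mu(M\setminus K)<\eta,\qquad K:=\textstyle\bigcup_jK_j .
\end{equation}
Consider the closed balls centered in $K$ that have radius less than $\alpha/2$, meet only one $K_j$, and miss $M\setminus E$. Every point of $K$ is the center of arbitrarily small such balls. The Vitali--Besicovitch theorem \citep[Theorem~2.8]{mattila} gives a countable disjoint subfamily that covers $\mu$-almost all of $K$. Keep finitely many balls $B_1,\dots,B_n$, with centers $z_i$, that cover $K$ up to measure $\eta$. Choose distinct points $y_i\in E$, with $y_i$ within $\delta$ of the point $c_j$ for which $z_i\in K_j$. Then $\|\Psi-y_i\|<2\delta$ on $B_i\cap K$.

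\emph{Steering.} By Lemma~\ref{lem:steer} and continuity of $\Phi_Y$, there are a field $Y$ and $\rho>0$ such that $\Phi_Y$ maps $M\cap B(z_i,\rho)$ into $B(y_i,\delta)$ for every $i$.

\emph{Contraction.} Let $X$ be a smooth field that equals $z_i-x$ near each $B_i$ and vanishes near $M\setminus E$. While a trajectory of \eqref{eq:ode} for $X$ is near $B_i$, \eqref{eq:reach} and \eqref{eq:reaction} give
\[
\frac12\frac{d}{dt}\|x-z_i\|^2=-\|x-z_i\|^2+\ip{\xi}{z_i-x}
\le-\|x-z_i\|^2+\frac{\|x-z_i\|^3}{2\alpha}\le-\frac12\|x-z_i\|^2 .
\]
So a trajectory that starts in $B_i$ stays there. It lies in $B(z_i,\rho)$ at any time $s>0$ with $\alpha e^{-s/2}<\rho$.

\emph{Concatenation.} Let $\theta_1,\theta_2$ be smooth nondecreasing functions on $[0,T]$, where $\theta_1$ rises from $0$ to $s$ within the first half of the interval, $\theta_2$ rises from $0$ to $1$ within the second half, and each is otherwise constant. Put
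\[
F(t,x)=\dot\theta_1(t)X(x)+\dot\theta_2(t)Y(\theta_2(t),x).
\]
Projection onto a cone is positively homogeneous, so $\Phi_F$ is the contraction followed by $\Phi_Y$. Thus $\Phi_F(B_i\cap M)\subset B(y_i,\delta)$. It follows that $\|\Phi_F-\Psi\|<3\delta$ outside a set of measure at most $2\eta$. Finally, $F$ vanishes near $M\setminus E$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}\label{app:poly}

Fix $\tau$ and a nonzero polynomial $\sigma$. Let $O\subset\Mo$ be open. Call a smooth map $\varphi:O\to\Mo$ \emph{attainable} if, for every compact $K\subset O$ and every $k$, it can be approximated in $C^k$ on $K$ by networks that are smooth near $K$. Restrictions and $C^\infty_{\rm loc}$ limits of attainable maps are attainable. So are compositions $\psi\circ\varphi$: approximate $\psi$ on a compact neighborhood of $\varphi(K)$ and use the chain rule. Define
\[
\g(O)=\{Y\text{ a smooth tangent field on }O:\ e^{tY}\text{ is attainable for every }t\in\R\},\qquad \g=\g(\Mo).
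\]
The next two lemmas are standard product formulas; compare \citet[Lemma~3.3]{cai} and \citet[Lemma~12]{deturck}. We prove them in the local form that we need.

\begin{lemma}\label{lem:product}
Let $Y$ be a smooth tangent field on $O$. Suppose that on every $O'\Subset O$ there are attainable maps $\psi_h$, for all small $h>0$, such that $(\psi_h-\id)/h\to Y$ in $C^\infty_{\rm loc}(O';\R^D)$ as $h\to0$. Then $e^{tY}$ is attainable for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $t>0$, and let $K$ be a compact subset of the domain of $e^{tY}$. Choose $O'$ containing a compact neighborhood $C$ of the trajectories from $K$ up to time $t$, and let $\mathscr L$ be a Lipschitz constant of $Y$ on $C$. For $x\in K$ and $h=t/n$, the errors $r_j=\|\psi_h^j(x)-e^{jhY}(x)\|$ satisfy $r_0=0$ and $r_{j+1}\le(1+\mathscr Lh)r_j+o(h)$, uniformly, as long as the iterates lie in $C$. By induction they do lie in $C$ for large $n$, and $\psi_{t/n}^n\to e^{tY}$ uniformly on $K$.

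The tangent maps $(x,v)\mapsto(\psi_h(x),d\psi_h(x)v)$ satisfy the same convergence hypothesis on the submanifold $TO'\subset\R^{2D}$. Their limiting field is the tangent lift of $Y$, whose flow is the tangent map of $e^{tY}$. The same estimate therefore gives convergence of first derivatives. Repeating this gives convergence of all derivatives.
\end{proof}

\begin{lemma}\label{lem:algebra}
The sets $\g(O)$ have the following properties.
\begin{enumerate}
\item[(i)] $\g(O)$ is a Lie algebra, closed in $C^\infty_{\rm loc}(O)$.
\item[(ii)] A field on $\Mo$ lies in $\g$ if and only if its restriction lies in $\g(O)$ for every $O\Subset\Mo$. It suffices to test those $O$ that contain a given compact subset of $\Mo$.
\item[(iii)] If $\varphi:O\to O'$ is a diffeomorphism and $\varphi,\varphi^{-1}$ are attainable, then $\varphi_*\g(O)=\g(O')$.
\item[(iv)] $\Pi F\in\g$ for every polynomial map $F:\R^D\to\R^D$ of degree at most $\deg\sigma$.
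\end{enumerate}
\end{lemma}

\begin{proof}
(i) The set is closed under scalar multiples by definition. For sums, apply Lemma~\ref{lem:product} to $e^{hY}\circ e^{hZ}$. For brackets, apply it to the commutator of $e^{\sqrt hY}$ and $e^{\sqrt hZ}$. Changing signs covers negative times. Closedness follows from the continuous dependence of flows and their derivatives on the field.

(ii) The flow of a restricted field is a restriction of the flow. Conversely, the trajectories issuing from a compact subset of the domain of $e^{tY}$ fill a compact subset of $\Mo$ up to time $t$.

(iii) The flow of $\varphi_*Y$ is $\varphi\circ e^{tY}\circ\varphi^{-1}$.

(iv) Near $\Mo$, the map $P_M$ is the smooth tubular retraction, and its differential at $x\in\Mo$ is $\Pi_x$. For a neuron $F(x)=w\,\sigma(\ip ax+b)$, Lemma~\ref{lem:product} applies to the layers $P_M(x\pm hF(x))$ and gives $\Pi F\in\g$. The translates of $\sigma$ span the univariate polynomials of degree at most $\deg\sigma$, and the powers $\ip ax^j$ span the homogeneous polynomials of degree $j$. Now use (i).
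\end{proof}

The central step produces compactly supported fields from polynomial ones.

\begin{lemma}\label{lem:local}
Let $X$ be a smooth tangent field on $\Mo$ such that $\ell X\in\g$ for every affine function $\ell$ on $\R^D$. Let $f,g$ be affine functions, and put
\[
\beta=(Xf)(X^3g)-(X^3f)(Xg).
\]
Then $\chi X\in\g$ for every smooth function $\chi$ with compact support in $\{x\in\Mo:\beta(x)\ne0\}$.
\end{lemma}

\begin{proof}
We use the notation of Appendix~\ref{app:wronskian}. Define
\[
\mathcal S=\{h\in C^\infty(\Mo):hX\in\g\},\qquad
\mathcal A=\{a\in C^\infty(\Mo):a\mathcal S\subset\mathcal S\}.
\]
By Lemma~\ref{lem:algebra}(i), $\mathcal S$ is a closed subspace that is stable under $\{\cdot,\cdot\}$. It contains $1,x_1,\dots,x_D$. It follows that $\mathcal A$ is a closed unital algebra under pointwise multiplication, and that $\mathcal A\subset\mathcal S$.

The functions $f'=\{1,f\}$ and $g'=\{1,g\}$ lie in $\mathcal S$. So the left side of \eqref{eq:wronskian} lies in $\mathcal S$ whenever $h$ does, and therefore $W=f'g''-f''g'\in\mathcal A$. Note that $W'=\beta$. By \eqref{eq:leibniz}, $\beta hk\in\mathcal S$ for all $h,k\in\mathcal S$. In other words, $\beta h\in\mathcal A$ for all $h\in\mathcal S$. In particular,
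\[
\beta,\ \beta x_1,\ \dots,\ \beta x_D\in\mathcal A .
\]
Polynomials are dense in $C^\infty_{\rm loc}(\R^{1+D})$. Hence $G(\beta,\beta x)\in\mathcal A$ for every smooth function $G$ on $\R^{1+D}$.

Extend $\chi$ to a smooth function $\tilde\chi$ on $\R^D$. Choose $\kappa\in C^\infty(\R)$ that vanishes near $0$ and equals $1$ on the compact set $\beta(\operatorname{supp}\chi)$. The function $G(s,y)=\kappa(s)\tilde\chi(y/s)$, set to zero at $s=0$, is smooth, and $G(\beta,\beta x)=\chi$ on $\Mo$. Thus $\chi\in\mathcal A\subset\mathcal S$.
\end{proof}

Call $p\in\Mo$ \emph{free} if it has a neighborhood such that every smooth tangent field with compact support in that neighborhood belongs to $\g$.

\begin{lemma}\label{lem:free}
If $\deg\sigma\ge1$, every curved point is free. If $\deg\sigma\ge2$ and $d\ge2$, every point of $\Mo$ is free.
\end{lemma}

\begin{proof}
We first find affine functions $f,g$ and a polynomial map $F_0$ of degree at most $\deg\sigma-1$ such that $X=\Pi F_0$ has $\beta(p)\ne0$. In both cases we take $X=Y+\lambda Z$, where $Y(p)=u$, and $Z$ vanishes at $p$ with linearization $S:T_pM\to T_pM$. For any smooth function $k$ we then have $d(Zk)_p=dk_p\circ S$, and
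\begin{equation}\label{eq:third}
X^3k(p)=Y^3k(p)+\lambda\,(YYZk+YZYk)(p)+\lambda^2\,dk_p(S^2u).
\end{equation}

Suppose that $p$ is curved. Choose a normal vector $\nu$ at $p$ such that $g(x)=\ip{\nu}{x-p}$, restricted to $M$, has nonzero Hessian $S$ at its critical point $p$. Choose $u\in T_pM$ with $Su\ne0$. Put $f(x)=\ip{u}{x-p}$, $Y=\Pi u$ and $Z=\Pi\nu=\nabla g$, so that $F_0=u+\lambda\nu$ is constant and $Z$ has linearization $S$. The function $Zg=\|\nabla g\|^2$ has a critical point at $p$ with Hessian $2S^2$, so $YYZg(p)=2\|Su\|^2$. Also $d(Yg)_p=\ip{u}{S\,\cdot\,}$, so $YZYg(p)=\|Su\|^2$. Since $dg_p=0$ and $Xf(p)=\|u\|^2$, equation \eqref{eq:third} gives
\[
\beta(p)=\|u\|^2\bigl(Y^3g(p)+3\lambda\|Su\|^2\bigr).
\]
This is nonzero for large $\lambda$.

Suppose instead that $\deg\sigma\ge2$ and $d\ge2$. Choose orthonormal vectors $u_1,u_2\in T_pM$. Put $f(x)=\ip{u_1}{x-p}$, $g(x)=\ip{u_2}{x-p}$, $u=u_1+u_2$, $Y=\Pi u$ and $Z=g\,\Pi u_2$. Then $F_0=u+\lambda gu_2$ is affine, $S=u_2u_2^\top$ and $S^2u=u_2$. Since $Xf(p)=Xg(p)=1$, equation \eqref{eq:third} gives $\beta(p)=\lambda^2+O(\lambda)$. This too is nonzero for large $\lambda$.

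In either case, $\beta(p)$ remains nonzero when a small constant vector is added to $F_0$. Choose small vectors $v_1,\dots,v_d$ so that the fields $X_i=\Pi(F_0+v_i)$ form a basis at $p$. On some neighborhood of $p$ they form a frame, and none of the associated functions $\beta_i$ vanishes. Each $X_i$ satisfies the hypothesis of Lemma~\ref{lem:local}, by Lemma~\ref{lem:algebra}(iv). A field with compact support in this neighborhood equals $\sum_i\chi_iX_i$, with each $\chi_i$ compactly supported there. It therefore belongs to $\g$.
\end{proof}

We next reach the points that are not curved.

\begin{lemma}\label{lem:spread}
Under the hypotheses of Theorem~\ref{thm:poly}, $\g$ contains every smooth tangent field with compact support in $\Mo$.
\end{lemma}

\begin{proof}
By a partition of unity, it suffices to show that every point is free. For $\deg\sigma\ge2$ this is Lemma~\ref{lem:free}. So let $\deg\sigma=1$, and let $V$ be the intersection of $\Mo$ with an open neighborhood of $\partial M$ in which the curved points are dense. If $M$ is closed, take $V=\varnothing$.

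\emph{Step 1: every field $Y$ with compact support in $V$ lies in $\g$.} Fix $O\Subset\Mo$ containing $\operatorname{supp}Y$, and fix $p\in\operatorname{supp}Y$. For small $u\in T_pM$, the map $\varphi_u=e^{\Pi u}$ is defined on all of $O$, and it and its inverse are attainable. The map $u\mapsto\varphi_u(p)$ has the identity as its differential at $0$. So we can choose a small $u$ for which $\varphi_u(p)$ is curved, and hence free. By Lemma~\ref{lem:algebra}(ii) and (iii), all fields supported sufficiently near $p$ lie in $\g(O)$. A partition of unity gives $Y\in\g(O)$. Since $O$ was arbitrary, $Y\in\g$.

\emph{Step 2: the compactly supported members of $\g$ span every tangent space of $\Mo$.} At points of $V$ this follows from Step~1. The set $\Mo\setminus V$ is compact, so there is $\chi\in C_c^\infty(\Mo)$ equal to $1$ near it. For $v\in\R^D$, the field $(1-\chi)\Pi v$ is a $C^\infty_{\rm loc}$ limit of fields with compact support in $V$, so it lies in $\g$. Subtracting it from $\Pi v$ gives $\chi\Pi v\in\g$. These fields span the tangent spaces at the remaining points.

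\emph{Step 3: conjugation.} The compactly supported members of $\g$ are complete. Their flows generate a group $\Gamma$ of attainable diffeomorphisms of $\Mo$. By Step~2 and the inverse function theorem, the orbits of $\Gamma$ are open. Since $\Mo$ is connected, $\Gamma$ is transitive. By Lemma~\ref{lem:algebra}(iii), $\Gamma$ maps free points to free points. It remains to find one curved point. If $\partial M\ne\varnothing$, Assumption~\ref{ass:curved} provides one. If $M$ is closed, take a point $p$ where $\|x\|$ is maximal. If the second fundamental form vanished at $p$, the Hessian of $\|x\|^2/2$ on $M$ would be the identity there, which is impossible at a maximum.
\end{proof}

The last lemma handles measures that charge the boundary.

\begin{lemma}\label{lem:push}
There are networks $J$, arbitrarily close to the identity in the uniform norm, with $J(M)\subset\Mo$.
\end{lemma}

\begin{proof}
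Since $\sigma\ne0$, the maps $x\mapsto P_M(x+hv)$, for unit vectors $v$ and $0<h\le\tau$, are layers. For $y\in\partial M$, let $n(y)\in T_yM$ be the outward unit conormal. Then $n(y)\in N_M(y)$ and $-n(y)\in T_M(y)$. If $y=P_M(x+hv)\in\partial M$ with $x\in M$, then $\|x-y\|\le2h$, and by \eqref{eq:reach},
\[
0\le\ip{x+hv-y}{n(y)}\le h\ip{v}{n(y)}+2h^2/\alpha .
\]
So for $h<\alpha/(2\sqrt D)$, the image of this layer is a compact set disjoint from the compact set
\[
C_v=\{y\in\partial M:\ip{v}{n(y)}\le-1/\sqrt D\}.
\]
As $v$ runs over the $2D$ signed coordinate vectors, the sets $C_v$ cover $\partial M$. Apply the corresponding layers in turn. Choose each step so small that the image remains disjoint from the sets $C_v$ already treated.
\end{proof}

\Poly*

\begin{proof}
(a) Freeze the field on each interval of a fine partition of $[0,T]$. The resulting composition of autonomous flows is attainable by Lemma~\ref{lem:spread}. As the mesh tends to zero, it converges to the endpoint map with all derivatives. Hence the endpoint map is attainable. On a closed manifold, every diffeomorphism isotopic to the identity is such an endpoint map.

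(b) Fix $\mu$, $\Psi$ and $\delta,\eta>0$. Choose disjoint compact sets $K_j\subset M$ and points $c_j$ as in \eqref{eq:simple}. Take $J$ from Lemma~\ref{lem:push}, so close to the identity that the compact sets $J(K_j)$ are disjoint. Let $\Psi'$ equal $c_j$ on $J(K_j)$ and a constant elsewhere. The measure $\mu'=J_*\mu$ is carried by the compact set $J(M)\subset\Mo$. By Theorem~\ref{thm:flows}, there is a smooth $F$ vanishing near $\partial M$ with $\mu'\{\|\Phi_F-\Psi'\|\ge\delta\}<\eta$. The map $\Phi_F$ is the endpoint map of the tangent field $\Pi F$. By (a), some network $\Phi$ is within $\delta$ of $\Phi_F$ on $J(M)$. The network $\Phi\circ J$ then satisfies $\|\Phi\circ J-\Psi\|<3\delta$ outside a set of $\mu$-measure at most $2\eta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:shell}}\label{app:shell}

\Shell*

\begin{proof}
Let $B$ be the closed ball of radius $2$ and $H$ the open unit ball, so that $M=B\setminus H$. The map $P_M$ moves each nonzero point radially. For an affine map $G$, put
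\[
\rho(G)=\min_{Q\in O(d)}\max_{x\in B}\|G(x)-Qx\| .
\]
If $G(x)=Ax+c$ has $\rho(G)\le1/2$, then $\|c\|\le1/2$ and the singular values of $A$ lie in $[3/4,5/4]$. Hence $G$ is invertible, and
\begin{equation}\label{eq:tame}
0\in G(H)\subset\operatorname{int}B,\qquad \overline H\subset G(B).
\end{equation}
By compactness of $O(d)$, there is $\tau_0\in(0,1/2)$ such that $\rho(G^{-1}G'G'')\le1/2$ whenever $\rho(G),\rho(G'),\rho(G'')\le\tau_0$.

\emph{Claim 1: if $\rho(G)\le1/2$, then $P_M(G(M))\subset G(M)$.} Let $z\in G(B)\setminus G(H)$, and use \eqref{eq:tame}. If $\|z\|>2$, then $P_M(z)$ lies on the segment $[0,z]\subset G(B)$ and has norm $2$, so it is not in $G(H)$. If $\|z\|<1$, then $z\neq0$ and $P_M(z)\in\overline H\subset G(B)$. Moreover $P_M(z)\notin G(H)$, since otherwise $z\in[0,P_M(z)]\subset G(H)$. In the remaining case $P_M(z)=z$.

\emph{Claim 2: for every $\delta>0$ there is $\varepsilon>0$ such that, if $\rho(G)\le1/2$ and every point of $M$ is within $\varepsilon$ of $G(M)$, then $\rho(G)<\delta$.} The set $\{\rho\le1/2\}$ is compact. So it suffices to show that $\rho(G)\le1/2$ and $M\subset G(M)$ force $G\in O(d)$. Taking convex hulls gives $B\subset G(B)$. The connected set $G(H)$ contains $0$ and misses $M$, so $G(H)\subset H$. Comparing volumes gives $|\det A|=1$, and then $G(B)=B$. Thus $G$ is orthogonal.

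Now fix $\delta\in(0,\tau_0]$, and take $\varepsilon$ from Claim~2. Let $\Phi=(P_M\circ g_L)\circ\dots\circ(P_M\circ g_1)$ be a composition as in the statement, and suppose that $\Phi(M)$ is $\varepsilon$-dense in $M$. By convexity, $\rho(g_\ell)\le\tau_0$. Put $G_\ell=g_L\cdots g_{\ell+1}$ and $G_L=\id$. We show by downward induction that $\rho(G_\ell)<\delta$ for all $\ell$. Assume this for all indices greater than $\ell$. For each $j>\ell$, the map
\[
g_j\cdots g_{\ell+1}=G_j^{-1}G_{\ell+1}\,g_{\ell+1}
\]
has $\rho\le1/2$. By Claim~1 and induction on $j$, the image of the first $j$ layers lies in $g_j\cdots g_{\ell+1}(M)$. For $j=L$ this reads $\Phi(M)\subset G_\ell(M)$, and Claim~2 gives $\rho(G_\ell)<\delta$.

Consequently every partial product $g_j\cdots g_1=G_j^{-1}G_0$ has $\rho\le\omega(\delta)$, where $\omega$ does not depend on $\Phi$ and $\omega(\delta)\to0$ as $\delta\to0$. A point $x\in M$ at distance more than $\omega(\delta)$ from $\partial M$ is therefore never moved by a projection, and $\Phi(x)=G_0(x)$.

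Finally, let $\Phi_n\to\Psi$ in Lebesgue measure. Since $\Psi$ is continuous and onto, the preimage of each nonempty relatively open subset of $M$ has positive measure. So for every $\varepsilon>0$, the set $\Phi_n(M)$ is $\varepsilon$-dense in $M$ for large $n$. By the previous paragraph, a subsequence of $\Phi_n$ converges locally uniformly on $\Mo$ to an orthogonal map $Q$. Hence $\Psi=Q$ almost everywhere, and by continuity everywhere.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sphere}}\label{app:sphere}

\Sphere*

\begin{proof}
The maps $\Lambda_w$ are the layers for $\sigma\equiv1$. Lemmas~\ref{lem:product}, \ref{lem:algebra} and~\ref{lem:push} apply to this activation. In the proof of Theorem~\ref{thm:poly}, the hypothesis $\deg\sigma=1$ was used only to place $\Pi F$ in $\g$ for every affine $F$. So it suffices to prove this inclusion for $\sigma\equiv1$.

The fields $\Pi v=v-\ip vx x$ lie in $\g$, and
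\[
[\Pi v,\Pi w]=\ip vx w-\ip wx v .
\]
Hence $\g$ contains $Ax$ for every skew-symmetric matrix $A$.

For a unit vector $w$, write $r=\ip wx$ and $Q_w=\Pi(ww^\top x)=rw-r^2x$. Taylor expansion in $s$ gives
\[
\Lambda_{sw}(x)=x+s\,\Pi w+s^2R+O(s^3),\qquad R=-rw+\tfrac12(3r^2-1)x .
\]
The derivative of $\Pi w$ along itself is $-rw+(2r^2-1)x$. Therefore, with all derivatives in $x$,
\[
\Lambda_{-sw}\circ\Lambda_{sw}(x)=x+s^2\bigl(2R+rw-(2r^2-1)x\bigr)+O(s^3)=x-s^2Q_w+O(s^3).
\]
Lemma~\ref{lem:product}, with $s=\sqrt h$, shows that $e^{-tQ_w}$ is attainable for $t\ge0$. For the other sign, extend $w$ to an orthonormal basis $w,w_1,\dots,w_d$. Since $\Pi_xx=0$, we have $Q_w=-\sum_iQ_{w_i}$. The composition of the $d$ maps $\Lambda_{-sw_i}\circ\Lambda_{sw_i}$ is thus $\id+s^2Q_w+O(s^3)$, so $e^{tQ_w}$ is attainable for $t\ge0$ as well. Hence $Q_w\in\g$. The matrices $ww^\top$ span the symmetric matrices, so $\Pi F\in\g$ for every affine $F$.
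\end{proof}

\end{document}
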